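# Near-Optimal Sample Complexity for Best Scoring Rule Identification in Online Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a principal needs to find an $\epsilon$-optimal scoring rule for an agent with $K$ actions and $M$ possible beliefs, when each action is induced with margin $\varepsilon$ by a known rule. The best known bound, due to Wang, Li and Wang (2025), is $\tilde O(MK\epsilon^{-2}\varepsilon^{-2})$ in the worst case. We propose an algorithm, OIAFE, that needs
$$\tilde O\big((M+K)\epsilon^{-2}+(M+K)\epsilon^{-1}\varepsilon^{-1}+MK\big)$$
rounds, plus $\tilde O(K\varepsilon^{-2})$ if the margin is not given. It also improves their instance-dependent bound. We prove a lower bound of $\Omega((M+K)\epsilon^{-2}+M\epsilon^{-1}\varepsilon^{-1})$. A variant of OIAFE reduces the known regret for this model from $\tilde O(T^{2/3})$ to $\tilde O(\sqrt T)$.

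## 1 Introduction

In the information acquisition problem, a principal pays an agent to investigate an uncertain state. For example, an insurer may hire a surveyor to assess a flood risk. The insurer announces a scoring rule, which fixes the payment for each report and each outcome. The surveyor then chooses the survey method that maximizes expected payment minus cost. The insurer knows neither the costs nor the quality of the methods, and must learn a good rule by repeated interaction.

Chen et al. (2023) introduced this online model. They obtained regret $\tilde O(T^{2/3})$ and an identification bound of order $\epsilon^{-3}$. Wang et al. (2025) studied best scoring rule identification (BSRI) directly. For bounded payoffs, their algorithm OIAFC uses $\tilde O(\varepsilon^{-2}M(\epsilon^{-2}+\sum_{k\ne k^*}\Delta_k^{-2}))$ rounds, where $\Delta_k$ is the profit gap of action $k$. This exceeds the multi-armed bandit rate by a factor $M\varepsilon^{-2}$.

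Most of that factor can be removed. The agent's choice of action is a noiseless observation. It reveals differences of belief distributions up to scale, which leaves about $M+K$ statistical parameters in place of $MK$. The main obstacle is that the principal does not know which beliefs can occur. Our contributions, stated for bounded payoffs, are as follows.

- **Upper bound (Theorem 1).** Given the margin, OIAFE improves the bound of OIAFC by a factor of at least $1/\varepsilon$ on every instance, up to logarithms. In the worst case, the coefficient of $\epsilon^{-2}$ falls from $MK\varepsilon^{-2}$ to $M+K$. If the set of beliefs is also known, the margin enters only through logarithms.
- **Lower bound (Theorem 2).** The coefficient $M+K$ is optimal. If the set of beliefs is unknown, $\Omega(M\epsilon^{-1}\varepsilon^{-1})$ rounds are necessary as well.
- **Fixed budget and regret (Corollaries 1 and 2).** The worst-case bound also holds with a fixed budget, and a variant of OIAFE has $\tilde O(\sqrt T)$ regret.

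## 2 Related Work

**Best arm identification.** Our outer loop is phased elimination (Even-Dar et al., 2006), and one of our lower bounds uses the change of measure of Mannor and Tsitsiklis (2004). We allocate samples by the optimal design argument of Kiefer and Wolfowitz (1960), which Soare et al. (2014) applied to linear bandits.

**Online learning in strategic environments.** Best-response regions have long been learned by binary search in Stackelberg games (Letchford et al., 2009; Blum et al., 2014; Bacchiocchi et al., 2024). The closest work in technique is Wu et al. (2024). They search for indifference hyperplanes to learn differences of outcome distributions in contract design, and obtain $\sqrt T$ regret under additional assumptions. In contract design the outcomes are known and can be priced separately, and neither is true of beliefs. Wu, Zhong and Yang (2025) obtain $\sqrt T$ regret in a different principal-agent model with private types.

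**Learning scoring rules.** Mixing a candidate rule with an oracle rule, and bisecting toward that rule, are ideas of Chen et al. (2023). Cacciamani et al. (2024) extend the $T^{2/3}$ regret bound to several agents. We know of no earlier improvement on Wang et al. (2025).

**Optimization with queries.** Our facet oracle adapts the randomized finite differences of Lee et al. (2018). It skips predictable queries in the manner of Li et al. (2008), and we count the remaining ones with a standard determinant potential (Abbasi-Yadkori et al., 2011). We also use the classical center-of-gravity method and median trick (see Nemirovski and Yudin, 1983).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\langle q,f\rangle=\mathbb E_{\sigma\sim q}f(\sigma)$, and $\mathrm{TV}$ for total variation distance. The symbol $\tilde O$ hides polylogarithmic factors in $K$, $M$, $B/\epsilon$, $B_S/\varepsilon$ and $1/\delta$. It hides no dependence on the number of states.

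### 3.1 Online information acquisition model

We use the model of Chen et al. (2023) and Wang et al. (2025). The state space $\Omega$ is finite. By the revelation principle proved in the first paper, the principal may restrict attention to the convex set $\mathcal S$ of proper scoring rules $S:\Omega\times\Delta(\Omega)\to[0,B_S]$, under which the agent reports truthfully. The principal's utility satisfies $|u(\omega,d)|\le B_u$ for each decision $d$. Put $B=B_S+B_u$ and
$$S(\sigma)=\max_{\hat\sigma}\mathbb E_{\omega\sim\sigma}S(\omega,\hat\sigma),\qquad u(\sigma)=\max_d\mathbb E_{\omega\sim\sigma}u(\omega,d).$$

Each action, or arm, $k\in[K]$ has a cost $c_k$ and a distribution $q_k$ on a set $\Sigma\subset\Delta(\Omega)$ of at most $M$ beliefs. We assume $K\ge2$.

**Interaction protocol.** Each round proceeds as follows.

1. The principal announces $S\in\mathcal S$.
2. The agent picks an arm $k$ maximizing $g(k,S)=\langle q_k,S\rangle-c_k$.
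3. A belief $\sigma\sim q_k$ and a state $\omega\sim\sigma$ are drawn, and the principal observes $(k,\sigma,\omega)$.

The principal knows $\Omega$, $u$, $B_S$, $K$ and $M$. It does not know the $q_k$, the $c_k$ or $\Sigma$.

**Assumption 1 (Action-informed oracle; Chen et al., 2023).** The principal has rules $\tilde S_1,\dots,\tilde S_K\in\mathcal S$ with
$$a_{kj}:=g(k,\tilde S_k)-g(j,\tilde S_k)>\varepsilon\qquad\text{for all }j\ne k.$$

Since $a_{kj}+a_{jk}=\langle q_k-q_j,\tilde S_k-\tilde S_j\rangle\le2B_S$, we have $a_{kj}\le2B_S$ and $\kappa:=B_S/\varepsilon>1$. We treat $\varepsilon$ as given, except in Theorem 1(b).

### 3.2 Learning objectives

Let $\mathcal V_k$ be the set of rules to which $k$ is a best response. Define
$$h_k(S)=\langle q_k,u-S\rangle,\qquad h_k^*=\max_{S\in\mathcal V_k}h_k(S),\qquad h^*=h^*_{k^*}=\max_kh_k^*.$$
A rule $S$ is *$\epsilon$-optimal* if the agent's response $k$ satisfies $h_k(S)\ge h^*-\epsilon$. Given $0<\epsilon\le2B$ and $0<\delta<1$, the goal is to output such a rule with probability at least $1-\delta$. With *fixed confidence*, the algorithm chooses its number of rounds $\tau$. With a *fixed budget*, that number is prescribed.

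Our upper bounds hold however the agent breaks ties. Our lower bounds hold when ties favor the principal.

## 4 Learning the Optimal Scoring Rule

This section gives four subroutines. In them and in all proofs, we rescale money so that $B_S=1$. The algorithm has phases $s=1,\dots,L$, with parameters
$$L=\Big\lfloor\log_2\frac{2B}{\epsilon}\Big\rfloor+1,\quad \epsilon_s=2^{L-s}\epsilon,\quad \alpha_s=\frac{\epsilon_s}{34B},\quad \xi=\frac{\varepsilon\alpha_L^2}{500(M+K)^2},\quad r=\varepsilon\xi .$$
Thus $B<\epsilon_1\le2B$. Within phase $s$ we write $\alpha=\alpha_s$.

### 4.1 Reducing beliefs to labels

The algorithm keeps a list $\sigma_1,\dots,\sigma_m$ of distinct beliefs. Only the following subroutine changes it.

**Cover$(k)$.** Announce $\tilde S_k$ repeatedly, appending each new belief to the list. Stop after $\lceil(\varepsilon\alpha)^{-1}\log(3(KL+2M)/\delta)\rceil$ consecutive rounds with no new belief.

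Call arm $k$ *covered* if the unlisted beliefs have $q_k$-mass at most $\varepsilon\alpha$. Define $\chi_0=1$ and, for $i\in[m]$,
$$\chi_i(\sigma)=\min\Big\{1,\ \min_{l\le i}\mathrm{TV}(\sigma,\sigma_l)/r\Big\},\qquad b_i=\chi_{i-1}-\chi_i,\qquad b_0=\chi_m .$$
The functions $b_0,\dots,b_m$ are nonnegative and sum to one. We give an observed belief $\sigma$ the *label* $i$ with probability $b_i(\sigma)$. Under arm $k$ the label has distribution $p_k(i)=\langle q_k,b_i\rangle$. Since $b_0$ vanishes on the list, a covered arm has $p_k(0)\le\varepsilon\alpha$.

**Lemma 1.** (a) Let $S,S'\in\mathcal S$, and let $(f,F)$ be $(u-S,B)$ or $(S'-S,1)$. Then
$$\Big|\langle q_k,f\rangle-\sum_{i=1}^mp_k(i)f(\sigma_i)\Big|\le F\,(p_k(0)+2r).$$
(b) For each $i\in[m]$, the principal can construct $R_i,R_i'\in\mathcal S$ with $R_i-R_i'=\frac{r}{2(M+1)}\chi_i$ on $\Delta(\Omega)$.

### 4.2 Learning facets of the response regions

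For $j\ne k$, define
$$\ell_{kj}(S)=\frac{\langle q_j-q_k,S-\tilde S_k\rangle}{a_{kj}},\qquad \rho_k(S)=\max_{j\ne k}\ell_{kj}(S).$$
Each $\ell_{kj}$ is affine and vanishes at $\tilde S_k$. Moreover,
$$g(k,S)-g(j,S)=a_{kj}(1-\ell_{kj}(S)),\qquad |\ell_{kj}(S)-\ell_{kj}(S')|\le2/\varepsilon. \tag{1}$$
In particular, $\mathcal V_k=\{\rho_k\le1\}$.

**Lemma 2.** There is a subroutine Facet$(k,S)$ with the following property. Consider at most $N$ adaptively chosen calls, made with a nonempty list that may grow between calls. With probability at least $1-\delta/3$, they use $\tilde O(MK+N)$ rounds in total, and each call does one of two things:

- it *accepts*, and $\rho_k(S)\le1+3\xi$; or
- it returns an arm $j$ and a vector $v$ with $\ell_{kj}(S)>1$ and $\|v-(p_j-p_k)/a_{kj}\|_1\le\xi$.

The coordinate $v(0)$ tests the list. If $v(0)>2\alpha$, then $p_j(0)>\varepsilon\alpha$, so arm $j$ is not covered.

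### 4.3 Learning the belief distributions jointly

Facets along a spanning tree of the arms determine all the $p_k$ up to $m+K$ parameters. Samples can therefore be shared between arms.

**Lemma 3.** There is a subroutine Estimate$(\mathcal A)$ that makes at most $K$ calls to Facet and uses
$$\tilde O\big(\min\{M|\mathcal A|,M+K\}\,\alpha^{-2}+MK\big)$$
further rounds. Suppose those calls are correct and all arms in $\mathcal A$ are covered. Then with probability at least $1-\delta/(3L)$ it returns, for every $k\in\mathcal A$, an affine function $\hat h_k$ of $(S(\sigma_i))_{i\le m}$ with $|\hat h_k-h_k|\le3B\alpha$ on $\mathcal S$.

### 4.4 Solving for the optimal scoring rule by cutting planes

Let $P=\{(S(\sigma_i))_{i\le m}:S\in\mathcal S\}$. This is a known bounded convex set, and we measure volume in its affine hull. Let $T_0=\lceil3M\log(2/(\varepsilon\alpha_L))\rceil$.

**Optimize$(k)$.** Start from $P$. Repeat the following $T_0$ times, stopping early if the current set has volume zero.

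1. Let $x$ be the centroid of the current set. Choose a rule $S$ with values $x$ on the list, and call Facet$(k,S)$.
2. If the call accepts, keep the points $x'$ with $\hat h_k(x')>\hat h_k(x)$.
3. If it returns $(j,v)$ with $v(0)\le2\alpha$, keep the points $x'$ with $\sum_{i=1}^mv(i)(x_i'-x_i)<0$.
4. If it returns $(j,v)$ with $v(0)>2\alpha$, call Cover$(j)$ and restart Optimize$(k)$ with the new list and the same $\hat h_k$.

Let $\bar S$ be the accepted rule with the largest $\hat h_k$. Return $S_k=(1-\alpha)\bar S+\alpha\tilde S_k$ and $y_k=\hat h_k(S_k)$.

**Lemma 4.** Suppose $k$ is covered, $|\hat h_k-h_k|\le3B\alpha$, and the calls to Facet are correct. When Optimize$(k)$ finishes, $k$ is the unique best response to $S_k$, and
$$|y_k-h_k^*|\le\epsilon_s/2,\qquad h_k(S_k)\ge\max\{y_k,h_k^*\}-\epsilon_s/2.$$

## 5 Learning Algorithms

### 5.1 Online information acquisition by facets and elimination (OIAFE)

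**Definition 1 (Gaps and problem complexity).** Let $\Delta_k=h^*-h_k^*$ and $\bar\Delta_k=\max\{\Delta_k,\epsilon\}$, sorted as $\bar\Delta_{(1)}\le\dots\le\bar\Delta_{(K)}$. Define
$$H_1=B^2\max_{i\in[K]}\frac{\min\{iM,\,M+K\}}{\bar\Delta_{(i)}^2},\qquad H_2=\frac{BM}{\epsilon}+\sum_{k=1}^K\frac{B}{\bar\Delta_k}.$$

> **Algorithm 1 (OIAFE).** Start with an empty list and $\mathcal A_1=[K]$. For $s=1,\dots,L$:
>
> 1. Call Cover on every arm if $K\le M$, and on every arm of $\mathcal A_s$ otherwise.
> 2. Call Estimate$(\mathcal A_s)$.
> 3. For each $k\in\mathcal A_s$, obtain $(S_k,y_k)$ from Optimize$(k)$.
> 4. Set $\mathcal A_{s+1}=\{k\in\mathcal A_s:y_k\ge\max_{j\in\mathcal A_s}y_j-\epsilon_s\}$.
>
> Output the rule $S_k$ of phase $L$ with the largest $y_k$.

We run Facet with $N=KL+K(L+1)T_0$. Let $\mathcal E$ be the event that every call to Cover leaves its arm covered, and that Facet and Estimate meet the guarantees of Lemmas 2 and 3.

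**Lemma 5.** The event $\mathcal E$ has probability at least $1-\delta$. Under $\mathcal E$, there are at most $N$ calls to Facet, every $k\in\mathcal A_s$ has $\bar\Delta_k\le4\epsilon_s$, and the output is $\epsilon$-optimal.

**Lemma 6.** Under $\mathcal E$, Cover uses $\tilde O(\kappa H_2)$ rounds, Facet uses $\tilde O(MK)$ rounds, and Estimate uses $\tilde O(H_1+MK)$ further rounds.

These lemmas give our main result.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, OIAFE outputs an $\epsilon$-optimal scoring rule after
$$\tau=\tilde O\big(H_1+\kappa H_2+MK\big)$$
rounds, where $\kappa=B_S/\varepsilon$. In addition:

(a) If $\Sigma$ is given, the term $\kappa H_2$ can be deleted.

(b) If $\varepsilon$ is not given, the same guarantee holds with $\tilde O(\kappa^2K)$ additional rounds.

**Remark 1 (Comparison with OIAFC).** Theorem 1 of Wang et al. (2025) gives $\tilde O(\kappa^2MH_\Delta)$, where $H_\Delta=4B^2(\epsilon^{-2}+\sum_{k\ne k^*}\Delta_k^{-2})$. From $\bar\Delta_k\le2B$ and $i\bar\Delta_{(i)}^{-2}\le\sum_k\bar\Delta_k^{-2}$ we get
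$$H_1\le MH_\Delta,\qquad H_2\le MH_\Delta,\qquad K\le H_\Delta.$$
So our bound is always $\tilde O(\kappa MH_\Delta)$. The extra term in (b) is $\tilde O(\kappa^2H_\Delta)$, a factor $M$ below theirs. As $\epsilon\to0$ the dominant term is $H_1$, which is free of $\kappa$. If $K\le M$, then $H_1\le2MB^2/\epsilon^2$ however many arms are nearly optimal.

**Remark 2 (Computation).** Theorem 1 counts rounds of interaction. Optimize uses exact centroids, whereas OIAFC solves linear programs. We claim no bound on running time.

### 5.2 Fixed budget and regret

**Corollary 1.** With probability at least $1-\delta$, OIAFE outputs an $\epsilon$-optimal rule within a fixed budget of
$$T=\tilde O\Big((M+K)\Big(\frac{B^2}{\epsilon^2}+\frac{\kappa B}{\epsilon}\Big)+MK\Big).$$

The corresponding bound in Corollaries 1 and 2 of Wang et al. (2025) is $\tilde O(\kappa^2MKB^2/\epsilon^2)$.

**Corollary 2.** Let $\Gamma=MK+\kappa(M+K)$. For a given horizon $T$, a variant of OIAFE announces rules $S_t$, with responses $k_t$, such that
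$$\mathbb E\sum_{t=1}^T\big(h^*-h_{k_t}(S_t)\big)=\tilde O\big(B\sqrt{\Gamma T}\big).$$
Here $\tilde O$ also hides logarithms of $T$.

### 5.3 Lower bound

**Theorem 2.** There are absolute constants $c,C>0$ for which the following holds. Let $B_S=1$, $B_u=8$, $\epsilon,\varepsilon\le1/100$ and $M\ge C\log K$. Suppose an algorithm outputs an $\epsilon$-optimal rule within $T$ rounds with probability at least $3/4$, on every instance that satisfies Assumption 1 and has at most $K$ arms and $M$ beliefs. Then
$$T\ge c\Big(\frac{M+K}{\epsilon^2}+\frac{M}{\epsilon\varepsilon}\Big).$$
If $\Sigma$ is given to the algorithm, then still $T\ge c(M+K)/\epsilon^2$.

**Remark 3 (When the bounds match).** In this parameter range, suppose $\epsilon^{-2}\ge\min\{M,K\}$, so that the term $MK$ is absorbed. For known $\Sigma$, the minimax sample complexity is then $\tilde\Theta((M+K)/\epsilon^2)$. For unknown $\Sigma$, Corollary 1 is optimal up to logarithms whenever $K\le M$ or $\epsilon\le\varepsilon$.

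## 6 Conclusion

The leading term in the sample complexity of BSRI is additive in $M$ and $K$, and depends on the oracle margin at most logarithmically. Given the margin, a polynomial dependence on it remains only because rare beliefs must be discovered. We leave open whether the terms $MK$ and $K/(\epsilon\varepsilon)$ are necessary, and whether an unknown margin must cost $K/\varepsilon^2$.

## A Proof of Lemma 1

(a) The functions $S(\cdot)$ and $u(\cdot)$ are maxima of linear forms with coefficients in $[0,1]$ and $[-B_u,B_u]$ respectively. They are therefore $1$-Lipschitz and $2B_u$-Lipschitz for $\mathrm{TV}$. In both cases of the lemma, $|f|\le F$ and $f$ is $2F$-Lipschitz. For $i\ge1$, $b_i(\sigma)>0$ implies $\mathrm{TV}(\sigma,\sigma_i)<r$. Hence
$$\Big|f(\sigma)-\sum_{i\ge1}b_i(\sigma)f(\sigma_i)\Big|\le Fb_0(\sigma)+2Fr.$$
Taking expectations under $q_k$ proves (a).

(b) Put $f_0=r$ and $f_l(\sigma)=\mathrm{TV}(\sigma,\sigma_l)=\max_{E\subseteq\Omega}(\sigma(E)-\sigma_l(E))$. On the simplex, each is a finite maximum of linear forms with coefficients in $[-1,1]$. So
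$$F_i=\sum_{l=0}^if_l\qquad\text{and}\qquad F_i'=\max_{0\le l\le i}\ \sum_{0\le l'\le i,\ l'\ne l}f_{l'}$$
are such maxima with coefficients in $[-M-1,M+1]$. Also $F_i-F_i'=\min_{l\le i}f_l=r\chi_i$.

Set $R_i=\frac12+\frac{F_i}{2(M+1)}$, and define $R_i'$ from $F_i'$ in the same way. Each is a finite maximum of linear forms with coefficients in $[0,1]$. Such a function is the expected score of the proper rule that pays according to a form maximal at the reported belief. ∎

## B Proof of Lemma 2

In a call with arm $k$, write $\ell_j=\ell_{kj}$, $\rho=\rho_k$ and
$$\nu_j(i)=\langle q_j-q_k,\chi_i\rangle/a_{kj}\in[-1/\varepsilon,1/\varepsilon].$$
We use the parameters
$$D_0=KM+N,\quad \xi'=\frac{\xi}{2M},\quad \gamma=\frac{\varepsilon\xi'}{4\sqrt{D_0+4NM}},\quad w=\frac{\varepsilon\xi}2,$$
$$\beta=\frac{wr}{2m(M+1)},\quad \zeta=\frac{\beta\gamma\delta}{12NK^2},\quad \lambda=\frac{\varepsilon\zeta}2,\quad \eta=\beta\lambda\gamma.$$
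Note that $\eta\le\zeta\le\xi$, and that $\log(1/\eta)$ is logarithmic in $N$ and the problem parameters.

**First step: evaluating $\rho$.** Given $S'\in\mathcal S$, announce it. If the response is $k$, return $\hat\rho=1$.

Otherwise, bisect the segment $(1-t)\tilde S_k+tS'$. Maintain $t^-<t^+$, with response $k$ at $t^-$ and a response $j\ne k$ at $t^+$. By (1),
$$1/t^+\le\ell_j(S')\le\rho(S')\le1/t^-,\qquad t^+\ge\varepsilon/2.$$
After $O(\log(1/(\varepsilon\eta)))$ rounds we have $1/t^--1/t^+\le\eta$. Return $\hat\rho=1/t^+$ and $j$. In both cases,
$$0\le\max\{1,\rho(S')\}-\hat\rho\le\eta.$$

**Second step: accepting or choosing $j$.** For $z\in[0,1]^m$, let
$$S_z=(1-w)S+\frac wm\sum_{i=1}^m\big(z_iR_i+(1-z_i)R_i'\big)\in\mathcal S.$$
By (1), $|\ell_j(S_z)-\ell_j(S)|\le\xi$. By Lemma 1(b), $\ell_j(S_z)$ is affine in $z$, with slope $\beta\nu_j(i)$ in $z_i$.

Draw $z$ uniformly from $[0,1/2]^m$ and apply the first step to $S_z$. If $\hat\rho\le1+\xi$, accept; then $\rho(S)\le1+3\xi$. Otherwise the first step supplies an arm $j$ with $\ell_j(S)>1$ and $\ell_j(S_z)\ge\rho(S_z)-\eta$.

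**Third step: measuring $\nu_j(i)$.** Suppose $|\nu_{j'}(i)-\nu_{j''}(i)|>\gamma$ for some $i$. Conditioning on the other coordinates of $z$ gives
$$\Pr\big(|\ell_{j'}(S_z)-\ell_{j''}(S_z)|\le\zeta\big)\le\frac{4\zeta}{\beta\gamma}=\frac{\delta}{3NK^2}.$$
So with probability at least $1-\delta/3$, in every call, any two arms whose values at $S_z$ are within $\zeta$ have $\|\nu_{j'}-\nu_{j''}\|_\infty\le\gamma$. We work on this event.

Let $z'$ be $z$ with $z_i$ increased by $\lambda$. This changes the value of every arm by at most $\zeta/2$, so $\rho(S_{z'})>1$. Let $j_0$ and $j_1$ attain $\rho$ at $S_z$ and $S_{z'}$ respectively. At $S_z$, the values of $j$, $j_0$ and $j_1$ all lie in $[\rho(S_z)-\zeta,\rho(S_z)]$. Furthermore,
$$\nu_{j_0}(i)\le\frac{\rho(S_{z'})-\rho(S_z)}{\beta\lambda}\le\nu_{j_1}(i).$$
The quotient is thus within $\gamma$ of $\nu_j(i)$. Replacing both values of $\rho$ by their estimates adds an error of at most $\eta/(\beta\lambda)=\gamma$. One more bisection therefore gives a *measurement* $\hat\nu$ with $|\hat\nu-\nu_j(i)|\le2\gamma\le\xi'$.

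**Fourth step: skipping most measurements.** Across calls, maintain variables $Y_{k,i}\in[0,1]$ for $k\in[K]$ and $i\in[M]$. Maintain also a variable $A_{kj}\in[\varepsilon,2]$ for each pair $(k,j)$ found in the second step. There are at most $D_0$ variables. For each measurement, store the constraint
$$|Y_{j,i}-Y_{k,i}-\hat\nu A_{kj}|\le4\gamma. \tag{2}$$
The function $\chi_i$ never changes once it is defined. So the true values $Y_{k,i}=\langle q_k,\chi_i\rangle$ and $A_{kj}=a_{kj}$ satisfy every stored constraint.

For $i=1,\dots,m$, compute the range of $(Y_{j,i}-Y_{k,i})/A_{kj}$ over the feasible set. If its length is at most $\xi'$, let $\hat\nu(i)$ be any point in it. Otherwise, let $\hat\nu(i)$ be a new measurement. With $\hat\nu(0)=0$, return $j$ and
$$v(0)=\hat\nu(m),\qquad v(i)=\hat\nu(i-1)-\hat\nu(i)\quad(i\in[m]).$$
By the definition of the $b_i$, we have $\|v-(p_j-p_k)/a_{kj}\|_1\le2m\xi'\le\xi$.

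It remains to count the measurements, of which there are trivially at most $NM$. Write (2) as $|\langle\phi,\theta\rangle|\le4\gamma$, where $\theta\in\mathbb R^{D_0}$ lists the variables, padded with zeros. Then $\|\phi\|_2^2\le6/\varepsilon^2$. Let $V=\gamma^2I+\sum\phi\phi^\top$, summed over the stored constraints. Every feasible $\theta$ satisfies
$$\theta^\top V\theta\le(4D_0+16NM)\gamma^2=(\varepsilon\xi'/2)^2.$$
A new measurement is made only when the range is longer than $\xi'$. Its vector $\phi$ then has $|\langle\phi,\theta\rangle|>\varepsilon\xi'/2$ for some previously feasible $\theta$. By Cauchy–Schwarz, $\phi^\top V^{-1}\phi>1$, so storing it at least doubles $\det V$.

The number of measurements is therefore at most $D_0\log_2(1+6NM/(\varepsilon\gamma)^2)$. Each call and each measurement costs at most one bisection, which proves the lemma. ∎

## C Proof of Lemma 3

**First step: a linear model.** If $(m+1)|\mathcal A|\le M+K$, put $J=\mathcal A$ and $U=(\mathbb R^{m+1})^J$.

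Otherwise put $J=[K]$ and call Facet$(k,\tilde S_1)$ for each $k\ne1$. By (1),
$$\ell_{k1}(\tilde S_1)=1+a_{1k}/a_{k1}\ge1+\varepsilon/2>1+3\xi,$$
so the call returns a pair $(j(k),v_k)$. Again by (1), $g(j(k),\tilde S_1)>g(k,\tilde S_1)$. The edges $k\to j(k)$ therefore form a tree rooted at $1$. Put
$$U=\{(x_k)_{k\in J}:\ x_{j(k)}-x_k\in\mathbb Rv_k\text{ for all }k\ne1\}.$$
This space has dimension at most $m+K$. It contains the point defined by $p_1'=p_1$ and $p_k'=p'_{j(k)}-a_{k,j(k)}v_k$. Each edge adds at most $2\xi$ to $\|p_k'-p_k\|_1$.

In both cases, $D:=\dim U\le\min\{(M+1)|\mathcal A|,M+K\}$, and some $p'\in U$ has $\|p_k'-p_k\|_1\le2K\xi$ for all $k\in J$.

**Second step: weights.** For each $k\in J$, draw $O(M\log(KML/\delta))$ labels by announcing $\tilde S_k$. Let $w_k(i)$ be twice the empirical frequency of label $i$, plus $1/(m+1)$. The multiplicative Chernoff bound, applied to labels with $p_k(i)\ge1/(m+1)$, shows that $w_k\ge p_k$ for all $k$ with probability at least $1-\delta/(6L)$. Condition on this event.

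Put $W_k=\mathrm{diag}(w_k)$ and $\|x\|_{(k)}^2=x^\top W_k^{-1}x$. The weights sum to $3$ and are at least $1/(M+1)$, so
$$\tfrac13\|x\|_1^2\le\|x\|_{(k)}^2\le(M+1)\|x\|_1^2. \tag{3}$$

**Third step: the design.** Parametrize $U$ by a linear bijection $\theta\mapsto(W_k^{1/2}X_k\theta)_{k\in J}$ from $\mathbb R^D$. Let $\pi\in\Delta(J)$ maximize $\log\det V_\pi$, where $V_\pi=\sum_k\pi_kX_k^\top X_k$. The matrix is invertible for uniform $\pi$, hence also at the maximizer. The derivative toward each vertex of $\Delta(J)$ is nonpositive there, which gives
$$\mathrm{tr}(X_kV_\pi^{-1}X_k^\top)\le D\qquad\text{for all }k\in J.$$

Let $n=\lceil216D/\alpha^2\rceil$. Draw $n_k=\lfloor n\pi_k\rfloor+1$ fresh labels from arm $k$, with empirical distribution $\bar p_k$. Let $\hat p$ be the orthogonal projection of $\bar p$ onto $U$ for the squared norm $\sum_kn_k\|x_k\|_{(k)}^2$. Its parameter is
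$$\hat\theta=V^{-1}\sum_kn_kX_k^\top W_k^{-1/2}\bar p_k,\qquad V=\sum_kn_kX_k^\top X_k\succeq nV_\pi.$$
Since $\mathrm{Cov}(\bar p_k)\preceq W_k/n_k$, we have $\mathrm{Cov}(\hat\theta)\preceq V^{-1}$. Thus
$$\mathbb E\|\hat p_k-\mathbb E\hat p_k\|_{(k)}^2\le D/n\le\alpha^2/216.$$

The mean $\mathbb E\hat p$ is the projection of $p$, so it is at least as close to $p$ as $p'$ is. Using (3), $n+K\le218(M+K)/\alpha^2$ and the choice of $\xi$,
$$\|\mathbb E\hat p_k-p_k\|_{(k)}^2\le(n+K)(M+1)(2K\xi)^2\le\alpha^2/216.$$
By (3), $\mathbb E\|\hat p_k-p_k\|_1^2\le\alpha^2/36$. Hence $\|\hat p_k-p_k\|_1\le\alpha/3$ with probability at least $3/4$.

**Fourth step: amplification.** Repeat the sampling of the third step $O(\log(KL/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta/(6L)$, for every $k$ more than half of the copies of $\hat p_k$ lie within $\alpha/3$ of $p_k$. Select a copy that lies within $2\alpha/3$ of more than half of the copies. Such a copy exists, and it is within $\alpha$ of $p_k$.

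Return $\hat h_k(S)=\sum_{i=1}^m\hat p_k(i)(u-S)(\sigma_i)$. By Lemma 1(a), its error is at most $B(\alpha+\varepsilon\alpha+2r)\le3B\alpha$. The number of labels drawn is $\tilde O(D/\alpha^2+MK)$. ∎

## D Proof of Lemma 4

Consider the run after the last restart. Suppose Facet$(k,S)$ returns $(j,v)$ with $v(0)\le2\alpha$. Since $k$ is covered,
$$\frac{p_j(0)+p_k(0)}{a_{kj}}\le v(0)+\xi+\frac{2p_k(0)}{a_{kj}}\le4\alpha+\xi.$$
Apply Lemma 1(a) to arms $j$ and $k$. For every $S'\in\mathcal S$,
$$\Big|\ell_{kj}(S')-\ell_{kj}(S)-\sum_{i=1}^mv(i)(S'-S)(\sigma_i)\Big|\le4\alpha+2\xi+\frac{4r}{\varepsilon}\le5\alpha. \tag{4}$$

Let $S_k^*\in\mathcal V_k$ attain $h_k^*$. Put $S^\circ=(1-6\alpha)S_k^*+6\alpha\tilde S_k$ and
$$Q=\big(1-\tfrac{\varepsilon\alpha}2\big)S^\circ+\tfrac{\varepsilon\alpha}2\,\mathcal S.$$
By (1), every $S'\in Q$ has $\rho_k(S')\le1-5\alpha$. Since $h_k$ is affine and varies by at most $1$ on $\mathcal S$, also $h_k(S')\ge h_k^*-7\alpha$. As $\ell_{kj}(S)>1$, inequality (4) shows that step 3 of Optimize never removes a point of the image of $Q$ in $P$.

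Grünbaum's theorem (1960) states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. A cut by a constant function leaves the empty set, because our inequalities are strict. So the final set has volume at most
$$(1-1/e)^{T_0}\,\mathrm{vol}(P)<(\varepsilon\alpha/2)^M\,\mathrm{vol}(P).$$
The image of $Q$ has volume at least the right-hand side. Some $S'\in Q$ was therefore removed in step 2. In particular, $\bar S$ exists and $\hat h_k(\bar S)\ge\hat h_k(S')$. Since $B\ge1$,
$$h_k(S_k)\ge h_k(\bar S)-\alpha\ge h_k(S')-6B\alpha-\alpha\ge h_k^*-14B\alpha.$$

Next, $\rho_k(S_k)\le(1-\alpha)(1+3\xi)<1$. So $k$ is the unique best response to $S_k$, and $h_k(S_k)\le h_k^*$. The claims now follow from $|y_k-h_k(S_k)|\le3B\alpha$ and $17B\alpha=\epsilon_s/2$. ∎

## E Proof of Lemmas 5–6 and Theorem 1

### E.1 Proof of Lemma 5

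We first count calls up to the first failure of a guarantee, or over the whole execution if there is none. A restart occurs only when some arm $j$ is not covered, and a successful Cover$(j)$ then lengthens the list. So there are at most $M$ restarts. There are none if $K\le M$, since every arm is then covered.

In either case there are at most $K$ restarts. Optimize thus starts at most $K(L+1)$ runs, and Facet is called at most $N$ times.

Split each call to Cover into streaks, starting a new streak after each new belief. There are at most $KL+2M$ streaks. A streak that starts with its arm not covered reaches full length with probability at most $\delta/(3(KL+2M))$. A union bound over the first failure, together with Lemmas 2 and 3, gives $\Pr(\mathcal E)\ge1-\delta$.

Under $\mathcal E$, Lemma 4 shows that if $k^*\in\mathcal A_s$, then $y_{k^*}\ge h^*-\epsilon_s/2\ge y_k-\epsilon_s$ for all $k\in\mathcal A_s$. So $k^*$ is never eliminated. An arm in $\mathcal A_{s+1}$ has $y_k\ge y_{k^*}-\epsilon_s$, hence $\Delta_k\le2\epsilon_s=4\epsilon_{s+1}$. In the first phase, $\Delta_k\le2B<2\epsilon_1$. Finally, the output satisfies
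$$h_k(S_k)\ge y_k-\epsilon/2\ge y_{k^*}-\epsilon/2\ge h^*-\epsilon.\qquad∎$$

### E.2 Proof of Lemma 6

Phase $s$ contains at most $|\mathcal A_s|+2M$ streaks, each of length $\tilde O(\kappa B/\epsilon_s)$. By Lemma 5, $|\mathcal A_s|/\epsilon_s\le4\sum_k\bar\Delta_k^{-1}$. Summing over the $L$ phases gives $\tilde O(\kappa H_2)$ for Cover.

Since $N=\tilde O(MK)$, Lemma 2 gives the bound for Facet.

For Estimate, put $i=|\mathcal A_s|$. Lemma 5 gives $\bar\Delta_{(i)}\le4\epsilon_s$, so $\min\{iM,M+K\}\alpha_s^{-2}=O(H_1)$. Lemma 3 completes the proof. ∎

### E.3 Proof of Theorem 1

The main bound follows from Lemmas 5 and 6.

For (a), start with all of $\Sigma$ in the list. Every arm is then always covered. We omit step 1 of Algorithm 1, and no restart occurs.

For (b), we first estimate $a=\min_{j\ne k}a_{kj}>\varepsilon$. With $G(S)=\max_kg(k,S)$,
$$a_{kj}=G(\tilde S_k)-G(\tilde S_j)-\langle q_j,\tilde S_k-\tilde S_j\rangle.$$
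Announcing $\tilde S_j$ gives bounded unbiased samples of the last term, for all $k$ at once.

Along the segment $(1-t)\tilde S_1+t\tilde S_k$, the function $G$ is piecewise linear in $t$. Except at finitely many $t$, its derivative equals $\langle q_j,\tilde S_k-\tilde S_1\rangle$ for every best response $j$. So if we announce the rule at a uniformly random $t$, the observed value $(\tilde S_k-\tilde S_1)(\sigma)\in[-1,1]$ has mean $G(\tilde S_k)-G(\tilde S_1)$.

For $l=1,2,\dots$, use $O(K4^l\log(Kl/\delta))$ rounds to form an estimate $\hat a_l$ of $a$. By Hoeffding's inequality, $|\hat a_l-a|\le2^{-l}$ for all $l$ with probability at least $1-\delta/2$. Stop at the first $l$ with $\hat a_l\ge3\cdot2^{-l}$. This condition holds once $2^{-l}\le a/4$, and it implies $a\ge2\cdot2^{-l}$. Hence $a/8<2^{-l}<a$, and $\tilde O(\kappa^2K)$ rounds have been used. Now run OIAFE with margin $2^{-l}$ and confidence parameter $\delta/2$. ∎

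## F Proof of Corollaries 1 and 2

Corollary 1 follows from $H_1\le(M+K)B^2/\epsilon^2$ and $H_2\le(M+K)B/\epsilon$. If the budget runs out, we output an arbitrary rule.

For Corollary 2, each round has regret at most $2B$, so we may assume $T\ge\Gamma$. Run OIAFE with $\epsilon=B\sqrt{\Gamma/T}$ and $\delta=1/T$, and announce its output in any remaining rounds. Make two changes to Estimate:

- Always take $J=\mathcal A_s$ and let $U$ be the whole space. The estimator is then unbiased, so Appendix C applies with $D=(m+1)|\mathcal A_s|$.
- For $s\ge2$, sample arm $k$ by announcing its rule $S_k$ from phase $s-1$.

Under $\mathcal E$, a round of Estimate in phase $s\ge2$ has regret at most $\Delta_k+\epsilon_{s-1}/2\le5\epsilon_s$. The bound $5\epsilon_1$ is trivial in phase 1. Phase $s$ has $\tilde O(MKB^2/\epsilon_s^2)$ such rounds, so together they contribute $\tilde O(MKB^2/\epsilon)$.

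Cover and Facet use $\tilde O(\kappa(M+K)B/\epsilon+MK)$ rounds, each with regret at most $2B$. The remaining rounds contribute at most $T\epsilon$, and the failure of $\mathcal E$ contributes at most $2B$ in expectation. The total is $\tilde O(\Gamma B^2/\epsilon+T\epsilon)=\tilde O(B\sqrt{\Gamma T})$. ∎

## G Proof of Theorem 2

We prove the three terms separately. We may assume the algorithm always outputs a rule after exactly $T$ rounds. Arms are numbered from $0$, with $c_0=0$, and the principal has a single decision. Any family $(q_k)$ is an instance of the model: take the agent's observation to be its belief.

In the first two steps, $\Sigma$ is the known set of point masses on $\Omega$, and expected scores range over $[0,1]^\Omega$. Throughout, $m=\lfloor(M-3)/2\rfloor$, which is large if $C$ is large.

**First step: $T=\Omega(M/\epsilon^2)$.** The states are $\mathsf Z$ and $(i,\pm)$ for $i\in[m]$. Let $u=0$ at $\mathsf Z$ and $u=2$ elsewhere, and let $c_1=1/4$. For $v\in\{\pm1\}^m$, put
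$$q_1(i,\pm)=\frac{1\pm8\epsilon v_i}{2m},\qquad q_0(i,\pm)=q_1(i,\pm)-\frac1{4m},\qquad q_0(\mathsf Z)=\frac12.$$
The rules $\tilde S_0=0$ and $\tilde S_1=\mathbf 1\{\omega\ne\mathsf Z\}$ have margin $1/4$. The agent's responses do not depend on $v$, because $q_1-q_0$ does not.

A rule in $\mathcal V_1$ has $\sum_{i,\pm}S(i,\pm)\ge m$. With $x_i=S(i,+)-S(i,-)$, its expected payment is at least $\frac12+4\epsilon\langle v,x\rangle/m$. The rule paying $1$ exactly on the states $(i,-v_i)$ lies in $\mathcal V_1$ and costs $\frac12-4\epsilon$. Arm $0$ yields profit at most $1$. So an $\epsilon$-optimal rule induces arm $1$ and has $\langle v,x\rangle\le-3m/4$.

Draw $v$ uniformly. Compare the true experiment with one in which the observations are generated using the zero vector in place of $v$. In the second experiment the output is independent of $v$. By Hoeffding's inequality, it satisfies $\langle v,x\rangle\le-3m/4$ with probability at most $e^{-9m/32}$.

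The KL divergence per round is at most the $\chi^2$ divergence, which is at most $128\epsilon^2$. The chain rule and data processing give
$$128\epsilon^2T\ge\frac34\cdot\frac{9m}{32}-\log2.$$

**Second step: $T=\Omega(K/\epsilon^2)$.** By the first step we may assume $K\ge9$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Since $M\ge C\log K$, we can greedily choose $v^1,\dots,v^{K-1}$ at pairwise distance at least $m/4$.

The states are $\mathsf G$, $\mathsf Z$ and $(i,\pm)$, and $u=8\cdot\mathbf 1_{\mathsf G}$. Let $q_0$ put mass $1/4$ on each of $\mathsf G,\mathsf Z$ and mass $1/(4m)$ on every other state. For $k\ge1$ and $\lambda_k\in[1/2,3/4]$, put
$$e_k(\mathsf G)=-e_k(\mathsf Z)=\frac14,\quad e_k(i,\pm)=\pm\frac{v_i^k}{4m},\quad q_k=q_0+\lambda_ke_k,\quad c_k=\frac{15}{32}\lambda_k.$$
Then $g(k,S)-g(0,S)=\lambda_k(\langle e_k,S\rangle-\frac{15}{32})$. For $j\ne k$ we have $\langle e_k+e_j,S\rangle\le\frac78<\frac{15}{16}$. So the regions $\mathcal V_k=\{\langle e_k,S\rangle\ge\frac{15}{32}\}$, $k\ge1$, are disjoint and do not depend on $\lambda$.

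Since $\langle e_k,u-S\rangle\ge3/2$, a tie with arm $0$ always goes to arm $k$. The responses are therefore independent of $\lambda$. The rules $\tilde S_0=0$ and $\tilde S_k=\mathbf 1\{e_k>0\}$ have margin at least $1/64$.

In the null instance, all $\lambda_k$ equal $1/2$. The values $h_k^*$ for $k\ge1$ are then equal by symmetry, and each is at least $2=h_0^*$. Alternative $k$ raises $\lambda_k$ by $\epsilon$. This raises $h_k^*$ by at least $3\epsilon/2$ and leaves the other values unchanged, so every $\epsilon$-optimal rule induces $k$.

By averaging under the null, some arm $k\ge1$ has both of the following properties. It is pulled at most $2T/(K-1)$ times in expectation, and the output induces it with probability at most $2/(K-1)\le1/4$. Under alternative $k$, the latter probability is at least $3/4$. Each pull of $k$ contributes KL divergence at most $4\epsilon^2$. Pinsker's inequality gives $8\epsilon^2T/(K-1)\ge1/2$.

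**Third step: $T=\Omega(M/(\epsilon\varepsilon))$ for unknown $\Sigma$.** Let $\nu=64\epsilon\varepsilon\le\min\{\epsilon,\varepsilon\}$, and suppose that $T\le m/(16\nu)$. Choose $n$ with $2^Te^{-mn/32}\le1/4$.

The states are $\mathsf G,\mathsf Z,\mathsf W$ and $(i,l,\pm)$ for $i\in[m]$ and $l\in[n]$. Let $u=8\cdot\mathbf 1_{\mathsf G}$. Draw $v\in\{\pm1\}^{m\times n}$ uniformly, and let $\sigma_i^\pm$ be uniform on $\{(i,l,\pm v_{il}):l\in[n]\}$. Put $\pi=3/4-4\varepsilon-\nu$ and $c_1=\pi+2\varepsilon$. The two arms have the following distributions on $2m+3$ beliefs, where a state denotes its point mass.

| | $\mathsf G$ | $\mathsf Z$ | $\mathsf W$ | each $\sigma_i^+$ | each $\sigma_i^-$ |
|---|---|---|---|---|---|
| $q_0$ | $0$ | $3/4-\nu$ | $1/4$ | $0$ | $\nu/m$ |
| $q_1$ | $\pi$ | $0$ | $1/4+4\varepsilon$ | $\nu/m$ | $0$ |

The rules $\tilde S_0=0$ and $\tilde S_1=\mathbf 1_{\{\mathsf G,\mathsf W\}}$ have margin at least $2\varepsilon$ and do not depend on $v$. Since $h_0^*\le0$ and $h_1^*\ge8\pi-1$, an $\epsilon$-optimal rule induces arm $1$.

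Let $X(S)=\frac1m\sum_i(S(\sigma_i^+)-S(\sigma_i^-))$ and $\Lambda=1+\frac1{16\varepsilon}$. A rule in $\mathcal V_1$ satisfies
$$4\varepsilon S(\mathsf W)\ge\pi(1-S(\mathsf G))+2\varepsilon-\nu X(S).$$
Its expected payment is therefore at least
$$\pi S(\mathsf G)+4\varepsilon\Lambda S(\mathsf W)\ge\pi+\Lambda(2\varepsilon-\nu X(S)).$$
Now consider the rule that pays $1$ on $\mathsf G$ and on the supports of the $\sigma_i^+$, pays $(2\varepsilon-\nu)/(4\varepsilon)$ on $\mathsf W$, and pays $0$ elsewhere. It lies in $\mathcal V_1$ and costs $\pi+\Lambda(2\varepsilon-\nu)+\nu$. Hence an $\epsilon$-optimal rule has $\Lambda\nu(1-X(S))\le\epsilon+\nu\le2\epsilon$. As $\Lambda\nu\ge4\epsilon$, this forces $X(S)\ge1/2$.

Draw the algorithm's coins and the sampling randomness in advance, independently of $v$. Each round is marked rare with probability $\nu$, and a rare round receives a uniform pair $(i,l)$. In that round, arm $1$ produces the belief $\sigma_i^+$ and the state $(i,l,v_{il})$, while arm $0$ produces $\sigma_i^-$ and $(i,l,-v_{il})$. Let $I$ be the set of indices $i$ received in the $T$ rounds. By Markov's inequality, $\Pr(|I|>m/4)\le1/4$.

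Condition on this randomness and on the rows $v_i$ for $i\in I$. The output is now determined by the agent's $T$ binary responses, so it is one of at most $2^T$ fixed rules. For a fixed rule $S$, let
$$Y=\frac1m\sum_{i\notin I}\big(S(\sigma_i^+)-S(\sigma_i^-)\big).$$
By symmetry, $\mathbb EY=0$. Since $S$ is $1$-Lipschitz for $\mathrm{TV}$, flipping one sign of $v$ changes $Y$ by at most $2/(mn)$. McDiarmid's inequality gives $\Pr(Y\ge1/4)\le e^{-mn/32}$.

Finally, $X(S)\le|I|/m+Y$. The algorithm therefore succeeds with probability at most $1/4+2^Te^{-mn/32}\le1/2$, a contradiction. Hence $T>m/(1024\,\epsilon\varepsilon)$. ∎
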